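# A Logarithmic Accuracy Barrier for the Differentially Private Sliced Wasserstein Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient flow of the Gaussian-smoothed sliced Wasserstein distance has been proposed as a differentially private generative model. Its privacy draws on two sources, the smoothing and a Wiener process. We determine how accurate the equilibrium of this flow can be when its privacy is accounted for exactly. For $n$ records in fixed dimension, and at least one particle per record, the best worst-case sliced Wasserstein error is $\Theta(1/\log n)$. The lower bound covers every smoothing level and every regularization strength, even at privacy level $(\log n,1/4)$. The same lower bound holds for any finite run whose privacy comes from its noisy projections. We then trace the barrier to the shape of the smoothing kernel. If only one third of each projected measure is smoothed, $n$ samples from the mean-field equilibrium are private and have error $\widetilde O(n^{-1/2})$. This is optimal, up to logarithms, for $n$ independent samples.

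## 1 Introduction

Generative models can reproduce their training records, and Differential Privacy (DP; Dwork & Roth, 2014) is the standard way to prevent this. Since enough noise makes any method private, a private generator must be judged by the accuracy that remains.

Sebag et al. (2025) proposed to generate private data with the gradient flow of
$$\mu\longmapsto \tfrac12\,\mathcal G_\sigma\mathcal{SW}_2^2(\mu,\nu)+\lambda\mathcal H(\mu).\tag{1}$$
Here $\nu$ is the data distribution, $\mathcal G_\sigma\mathcal{SW}_2$ is the sliced Wasserstein distance with Gaussian smoothing of level $\sigma$, and $\mathcal H$ is the negative entropy. The entropy adds a Wiener process to the particle dynamics. Their analysis obtains $\varepsilon$ from the smoothing and uses the Wiener process only to reduce $\delta$. One might hope that sharper accounting would permit far less noise, and so give accurate samples. This raises a question:

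*How accurate can this flow be if its privacy is accounted for exactly and its parameters are tuned optimally?*

We show that the answer at equilibrium is $\Theta(1/\log n)$, so error $\alpha$ requires $\exp(\Omega(1/\alpha))$ records. To our knowledge, the strongest lower bound previously applicable to the flow was the polynomial bound valid for all private algorithms (Ding et al., 2026). We also show that a small change to the smoothing kernel removes the barrier. For fixed $\varepsilon$ and inverse-polynomial $\delta$, the results are as follows.

| Noise in the flow | Best error of a private equilibrium |
|---|---|
| Smoothing only ($\lambda=0$) | not private, since the minimizer is the data |
| Wiener process only ($\sigma=0$) | $\Omega(1/\sqrt{\log n})$ |
| Gaussian smoothing and Wiener process | $\Theta(1/\log n)$ |
| Partial smoothing and Wiener process (mean field) | $\widetilde\Theta(n^{-1/2})$ |

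**Notations.** We write $\Omega$ for the closed unit ball of $\mathbb R^d$ and $\mathcal P(\Omega)$ for its probability measures. The empirical measures of a dataset $Y\in\Omega^n$ and of a particle configuration $X$ are $\nu_Y$ and $\mu_X$. The image of $\mu$ under $x\mapsto\langle\theta,x\rangle$ is $\mu^\theta$, and $\mathrm d\theta$ is the uniform probability measure on $\mathbb S^{d-1}$. We set $m_2(\mu)=\int|x|^2\mathrm d\mu$. If $\mu$ has density $\rho$, then $\mathcal H(\mu)=\int\rho\log\rho$; otherwise $\mathcal H(\mu)=\infty$. Unless stated otherwise, constants and the phrase "$n$ large" depend only on $d$.

## 2 Background and Related Work

### 2.1 Sliced Wasserstein Distance

On the line, $\mathcal W_q(\alpha,\beta)=\|Q_\alpha-Q_\beta\|_{L^q(0,1)}$, where $Q$ denotes the quantile function. Also, $\mathcal W_1$ is the $L^1$ distance between cumulative distribution functions (CDFs). We measure accuracy by
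$$\mathcal{SW}_1(\mu,\nu)=\int\mathcal W_1(\mu^\theta,\nu^\theta)\,\mathrm d\theta .$$
Our lower bounds therefore also hold for the larger distances $\mathcal{SW}_q$ and $\mathcal W_q$, $q\ge1$.

For $p\in(0,1]$, define the kernel and cost
$$\xi=(1-p)\,\delta_0+p\,\mathcal N(0,\sigma^2),\qquad \mathcal F(\mu,\nu)=\frac12\int\mathcal W_2^2(\mu^\theta*\xi,\nu^\theta*\xi)\,\mathrm d\theta .$$
The case $p=1$ is the cost in (1), due to Rakotomamonjy & Ralaivola (2021). We call the case $p<1$ *partial smoothing*.

### 2.2 Wasserstein Gradient Flows and Their Equilibria

The unsmoothed flow was introduced by Liutkus et al. (2019). Since $\mathcal F$ is convex under mixtures, the entropic flow is a mean-field Langevin dynamics (Chizat, 2022). By compactness, lower semicontinuity and strict convexity, $\mathcal F(\cdot,\nu_Y)+\lambda\mathcal H$ has a unique minimizer $\mu_Y^*\in\mathcal P(\Omega)$ for each $\lambda>0$.

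With $M$ particles, the dynamics is $\mathrm dX_i=-M\nabla_{X_i}\mathcal F(\mu_X,\nu_Y)\,\mathrm dt+\sqrt{2\lambda}\,\mathrm dW_i$, reflected at the boundary. Its equilibrium is
$$P_M^Y(\mathrm dX)\propto\exp\Big(-\frac M\lambda\mathcal F(\mu_X,\nu_Y)\Big)\mathrm dX\quad\text{on }\Omega^M .$$

**Definition 1.** For an integer $\ell\ge1$, the mechanism $\mathcal M_\ell(Y)$ releases the first $n$ particles of $X\sim P^Y_{\ell n}$. The mechanism $\mathcal M_\infty(Y)$ releases $n$ independent samples from $\mu_Y^*$. The error is
$$\operatorname{err}(\mathcal M_\ell)=\sup_{Y\in\Omega^n}\ \mathbb E_{X\sim\mathcal M_\ell(Y)}\,\mathcal{SW}_1(\mu_X,\nu_Y).$$

The algorithms of Sebag et al. use $\ell=1$ particle per record, and their continuous theory concerns $\ell=\infty$. We work with the equilibria of the functional itself. Its first variation contains a convolution with $\xi$ (see (2)) that their displayed drift omits. Theorem 2, which concerns their algorithms, does not depend on the choice of drift.

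### 2.3 Differential Privacy

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal M(Y)\in E]\le e^\varepsilon\,\mathbb P[\mathcal M(\tilde Y)\in E]+\delta$ for all events $E$ and all $Y,\tilde Y$ differing in one record. It suffices that, for each such pair, the log-likelihood ratio exceeds $\varepsilon$ with probability at most $\delta$ under $\mathcal M(Y)$.

Greenewald et al. (2024) corrected and sharpened the privacy analysis of noisy projections. Rodríguez-Vítores et al. (2025) privatize sliced Wasserstein gradients instead. Chourasia et al. (2021) and Gu et al. (2025) obtain privacy from Langevin noise. Sampling from a stable distribution underlies the exponential mechanism (McSherry & Talwar, 2007) and private sampling (Boedihardjo et al., 2022).

For unrestricted algorithms and $d\ge2$, the minimax $\mathcal{SW}_1$ error is $(\varepsilon n)^{-(d+1)/(2d)}$ up to logarithms, given enough synthetic points (Ding et al., 2026). Rosenblatt et al. (2026) obtain the dimension-free rate $\widetilde O((\varepsilon n)^{-1/2})$. Both methods fit noisy moments. We do not improve these general rates. We show that the Gaussian flow needs exponentially more data than they do.

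## 3 Accuracy of the Differentially Private Gradient Flow

Section 3.1 gives the lower bound at equilibrium, and Section 3.2 treats finite runs. Section 3.3 proves a privacy guarantee. Section 3.4 uses it to show that the equilibrium bound is tight and that partial smoothing avoids it.

### 3.1 Lower Bound at Equilibrium

**Theorem 1.** *For every $d\ge1$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $p=1$, $\sigma\ge0$, $\lambda>0$ and $\ell\in\{1,2,\dots,\infty\}$. If $\mathcal M_\ell$ is $(\log n,1/4)$-DP, then*
$$\operatorname{err}(\mathcal M_\ell)\ge\frac{c}{\log n}.$$
*If moreover $\sigma=0$, then $\operatorname{err}(\mathcal M_\ell)\ge c/\sqrt{\log n}$.*

*Proof sketch.* Four regimes cover all pairs $(\sigma,\lambda)$.

**(1)** If $\sigma^2$ and $\lambda$ are both below a small multiple of $1/\log n$, a single outlier attracts a released particle with constant probability. This violates privacy.

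**(2)** If $\lambda$ is below a fixed inverse power of $n\max(1,\sigma)$, the flow undoes the smoothing well enough to reveal the outlier again.

**(3)** If $\lambda\gtrsim1/\log n$, the Wiener process blurs a point mass too much.

**(4)** In the remaining regime, two datasets sharing $O(\log n)$ moments give almost the same output law. They can be chosen at distance $\Omega(1/\log n)$.

Appendix A gives the full proof. ∎

Logarithmic rates are familiar from Gaussian deconvolution (Dedecker & Michel, 2013), but those bounds do not imply Theorem 1. The convolution in (1) is exact and loses no information. Moreover, $\sigma$ may shrink with $n$, and the Wiener process could be supplying the privacy. Regimes (1) and (2) show that the privacy of the released particles itself forces the loss.

### 3.2 Discretized Gradient Flow Algorithms

As written, both algorithms of Sebag et al. read the data only through
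$$\mathcal T(Y)=\big(\theta_j,\ \operatorname{sort}(Y\theta_j+\sigma Z_j)\big)_{j\le N},$$
with independent uniform directions $\theta_j$ and independent $Z_j\sim\mathcal N(0,I_n)$. Here $N$ is the total number of directions drawn, with or without resampling. Sorting hides which entries belong to the same record, so exact accounting for $\mathcal T$ may allow less noise than the existing analyses. This does not remove the barrier.

**Theorem 2.** *For $n$ large, let $N\ge1$ and $\sigma\ge0$ be such that $\mathcal T$ is $(\log n,1/4)$-DP. Then every randomized estimator $\hat\mu$ computed from $\mathcal T(Y)$ satisfies $\sup_Y\mathbb E\,\mathcal{SW}_1(\hat\mu,\nu_Y)\ge c/\log n$.*

The proof is in Appendix B. The bound holds for any step size, drift and number of iterations, and for any generator trained on $\mathcal T(Y)$.

### 3.3 Privacy Guarantee

Our guarantee draws its randomness from the entropic term and uses smoothing only to control sensitivity. Let $\sigma>0$, let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density, and set
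$$w(z)=\xi([z-3,z+3]),\qquad b(z)=p\,\varphi_\sigma(|z|+3),\qquad\kappa=\int_{\mathbb R}\frac{w^2}{b}.$$
For $t=|z|>3$ we have $w(z)\le e^{-(t-3)^2/2\sigma^2}$ and $(t+3)^2-2(t-3)^2=72-(t-9)^2$. Integrating gives
$$\kappa\le p^{-1}(16\sigma+13\sigma^2)\,e^{36/\sigma^2}.$$

Given $\mu,\nu\in\mathcal P(\Omega)$ and $\theta$, let $A$ and $B$ be the CDFs of $\mu^\theta*\xi$ and $\beta=\nu^\theta*\xi$. Define
$$T=Q_\beta\circ A,\qquad\psi_\theta(z)=\int_0^z(s-T(s))\,\mathrm ds,\qquad\Psi_{\mu,\nu}(x)=\int(\psi_\theta*\xi)(\langle\theta,x\rangle)\,\mathrm d\theta.\tag{2}$$
Thus $\Psi_{\mu,\nu}$ is the first variation of $\mathcal F(\cdot,\nu)$ at $\mu$ (Appendix C). The key estimate is pointwise.

**Lemma 1.** *Let $(A,T)$ and $(\tilde A,\tilde T)$ correspond to $(\mu,\nu_Y)$ and $(\tilde\mu,\nu_{\tilde Y})$, where $Y,\tilde Y$ differ in one record. With $\Delta=T-\tilde T$,*
$$\Delta\,(A-\tilde A)\ge b\,\Delta^2-\frac wn\,|\Delta|\quad\text{on }\mathbb R.$$
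*If $Y=\tilde Y$, the last term can be dropped.*

*Proof.* Fix $z$. Each smoothed CDF lies between the CDF of $\xi$ shifted by $-1$ and by $1$. Hence $T=T(z)$ and $\tilde T=\tilde T(z)$ lie in $[z-2,z+2]$. On this interval, $\beta$ dominates $b(z)$ times Lebesgue measure, and $|B-\tilde B|\le w(z)/n$. By symmetry, suppose $T>\tilde T$. Then
$$A(z)-\tilde A(z)\ge B(T-)-\tilde B(\tilde T)=\beta\big((\tilde T,T)\big)+(B-\tilde B)(\tilde T)\ge b(z)\Delta-\frac{w(z)}n.$$
Multiply by $\Delta$. ∎

**Theorem 3.** *Let $\sigma>0$, $0<\varepsilon\le1$, $0<\delta\le1/2$ and $\tau=\kappa/(\lambda n)$.*

*(a) If $4\tau\log(1/\delta)\le\varepsilon^2$, then $\mathcal M_\infty$ is $(\varepsilon,\delta)$-DP.*

*(b) If $n\tau^2\big(n\tau/2+\log(1/\delta)\big)\le\varepsilon^2$, then $\mathcal M_1$ is $(\varepsilon,\delta)$-DP.*

The proof is in Appendix C.

### 3.4 On the Impact of the Smoothing Kernel

**Theorem 4.** *(a) Let $p=1$, $\sigma^2=720/\log n$ and $\lambda=n^{-1/4}$. For $n$ large, both $\mathcal M_1$ and $\mathcal M_\infty$ are $(n^{-1/20},e^{-n^{1/4}})$-DP and have error $O(1/\log n)$.*

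*(b) Let $n\ge2$, $0<\varepsilon\le1$ and $0<\delta\le1/2$. Take $p=1/3$, $\sigma=6$ and $\lambda=2\cdot10^4\log(1/\delta)/(\varepsilon^2n)$. Then $\mathcal M_\infty$ is $(\varepsilon,\delta)$-DP and, for an absolute constant $C$,*
$$\operatorname{err}(\mathcal M_\infty)\le C\,\frac{\sqrt{d\,\log n\,\log(1/\delta)}}{\varepsilon\sqrt n}.$$

*(c) Every mechanism that chooses a distribution and releases $n$ independent samples from it has error at least $c/\sqrt n$, whether or not it is private.*

The proof is in Appendix D. By Theorem 1 and part (a), the optimal rate of the Gaussian flow is the same for all $\varepsilon$ between $n^{-1/20}$ and $\log n$.

Part (b) identifies the obstruction. Our privacy bound needs a kernel that spreads mass across the whole domain, while accuracy needs one that keeps high frequencies. A single Gaussian cannot do both. Partial smoothing assigns one task to each component. Its Gaussian part plays a role similar to the privacy blanket of Balle et al. (2019).

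## 4 Conclusion

With exact accounting and optimal tuning, the equilibrium of the Gaussian-smoothed flow has error $\Theta(1/\log n)$. Adding an atom to the kernel reduces the required number of records from exponential to nearly quadratic in the inverse error.

Several cases remain outside these results. Our lower bounds do not cover minibatch subsampling, or early-stopped runs whose output is private although their projections are not. They also do not cover equilibria with $M\ll n$ particles. In that regime, by (3), the Gibbs law is an exponential mechanism with $\varepsilon=8M/(\lambda n)$, so small $\lambda$ becomes admissible. Finally, we do not bound the time needed to reach equilibrium.

**Broader Impact Statement.** This work is theoretical and concerns worst-case datasets. Partial smoothing does not make the projections themselves private, so Theorem 4(b) protects only the released equilibrium samples.

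## A Proof of Theorem 1

### A.1 Preliminaries

This subsection holds for every $p$ and every $\sigma\ge0$. Write $M=\ell n$. All smoothed quantile functions lie within $1$ of $Q_\xi$. Factoring a difference of squares therefore gives
$$|\mathcal F(\mu,\nu)-\mathcal F(\mu',\nu)|\le2\int\mathcal W_1(\mu^\theta*\xi,\mu'^\theta*\xi)\,\mathrm d\theta\le2\,\mathcal{SW}_1(\mu,\mu'),\tag{3}$$
and likewise in the second argument. We also use the Gibbs variational principle: $P_M^Y$ minimizes $\mathbb E_P\mathcal F(\mu_X,\nu_Y)+\frac\lambda M\mathcal H(P)$ over laws $P$ on $\Omega^M$.

**Lemma 2.** *If $\lambda\le1$, then $\mathbb E_{P_M^Y}\mathcal F(\mu_X,\nu_Y)$ and $\mathcal F(\mu_Y^*,\nu_Y)$ are at most $2\lambda+\frac{d\lambda}2\log\frac1\lambda$.*

*Proof.* Let $s=\sqrt\lambda$. As a competitor, place $\ell$ independent uniform particles in $(1-s)y+s\Omega$ for each record $y$. Each lies within $2s$ of its record, so the cost is at most $2s^2$. The value of $\mathcal H$ per particle exceeds its minimum possible value by $d\log(1/s)$. For $\mu_Y^*$, use the average of these uniform laws and the convexity of $\mathcal H$. ∎

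The next comparison follows the free-energy approach of Chen et al. (2022).

**Lemma 3.** *Let $\mathcal G=\mathcal F(\cdot,\nu_Y)+\lambda\mathcal H$. Then*
$$\mathcal G(\mu)-\mathcal G(\mu_Y^*)\ge2\lambda\,\mathrm{TV}(\mu,\mu_Y^*)^2,\qquad\mathrm{TV}\big(\mathcal M_\ell(Y),\mathcal M_\infty(Y)\big)\le2n\lambda^{-1/2}M^{-1/4}.$$

*Proof.* Write $\mu^*=\mu_Y^*$ and $\mu_t=(1-t)\mu^*+t\mu$. The convexity gap of $\mathcal H$ at $\mu_t$ is $(1-t)\mathrm{KL}(\mu^*\|\mu_t)+t\,\mathrm{KL}(\mu\|\mu_t)$. By Pinsker's inequality, this is at least $2t(1-t)\mathrm{TV}(\mu,\mu^*)^2$. Since $\mathcal F$ is convex and $\mathcal G(\mu_t)\ge\mathcal G(\mu^*)$, dividing by $t$ and letting $t\to0$ proves the first claim.

Let $\bar\mu$ be the one-particle marginal of $P=P_M^Y$. For $M$ independent samples from $\mu^*$, integrating the standard deviation of the empirical CDF gives $\mathbb E\,\mathcal{SW}_1(\mu_X,\mu^*)\le M^{-1/2}$. Jensen's inequality, the variational principle and (3) yield
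$$\mathcal G(\bar\mu)+\frac\lambda M\mathrm{KL}(P\|\bar\mu^{\otimes M})\le\mathbb E_P\mathcal F+\frac\lambda M\mathcal H(P)\le\mathcal G(\mu^*)+\frac2{\sqrt M}.$$
Thus $\mathrm{TV}(\bar\mu,\mu^*)^2\le1/(\lambda\sqrt M)$. Superadditivity of KL relative to a product law gives $\mathrm{KL}(\mathcal M_\ell(Y)\|\bar\mu^{\otimes n})\le2n/(\lambda\sqrt M)$. Pinsker's inequality and the triangle inequality finish the proof. ∎

### A.2 Two Regimes That Are Not Private

From here through Appendix B, $p=1$. Let $Y^0$ consist of $n$ zeros, and let $Y^1$ replace one of them by $y^*=(1/2,0,\dots,0)$. For $n>24$, a mechanism cannot be $(\log n,1/4)$-DP if some event $E$ satisfies
$$\mathbb P_{Y^0}(E)\le2n^{-2},\qquad\mathbb P_{Y^1}(E)\ge1/3.\tag{4}$$
Fix constants
$$a=\frac1{100d},\qquad0<c_1\le\frac{a^2}{400d},\qquad c_2=\frac{a^2}{32d},$$
and put $D=n\max(1,\sigma)$.

We prove Lemmas 4–6 uniformly in finite $\ell$. They extend to $\ell=\infty$ by Lemma 3. By exchangeability, given that a fraction $f$ of the $M$ particles lies in a set, some released particle lies there with probability at least $1-e^{-fn}$.

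**Lemma 4.** *If $\sigma\le c_1/\sqrt{\log n}$, $\lambda\le c_2/\log n$ and $n$ is large, then (4) holds for $\mathcal M_\ell$.*

*Proof.* Call $x$ *far* if $|x|>a$ and *near* otherwise. Let $E$ be the event that some released particle is far.

*Step 1: the effect of smoothing.* Expanding the square gives
$$\mathcal F(\mu,\nu)=\frac{m_2(\mu)+m_2(\nu)}{2d}+\sigma^2-\int\!\!\int_0^1Q_{\mu^\theta*\xi}\,Q_{\nu^\theta*\xi}\,\mathrm ds\,\mathrm d\theta.\tag{5}$$
For a probability measure $\alpha$ on $[-1,1]$, put $\mathcal E_\alpha=Q_{\alpha*\xi}-Q_\alpha$. With $q=\log n$, we have $\|\mathcal E_\alpha\|_q=\mathcal W_q(\alpha*\xi,\alpha)\le\sigma\sqrt q\le c_1$. Suppose $|g|\le2$ and $\|g\|_1\le2t$, where $t\ge n^{-3}$. Hölder's inequality gives
$$\Big|\int_0^1g\,\mathcal E_\alpha\Big|\le2t^{1-1/q}c_1\le41c_1t.\tag{6}$$
If $\mu'$ arises from $\mu$ by moving mass at most $t$ within $\Omega$, then $g_\theta=Q_{\mu'^\theta*\xi}-Q_{\mu^\theta*\xi}$ satisfies both conditions on $g$.

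*Step 2: far particles are rare under $Y^0$.* Suppose the far particles form a given set of $j$ indices, with $t=j/M\ge n^{-3}$. Multiply each of them by $a/2$. This lowers $m_2$ by at least $3a^2t/4$. Since $Q_{\delta_0*\xi}=\mathcal E_{\delta_0}$, (5) and (6) show that $\mathcal F$ falls by at least
$$\frac{3a^2t}{8d}-41c_1t\ge\frac{a^2t}{4d}.$$
The map is injective and has Jacobian $(a/2)^{dj}$. There are $\binom Mj\le(en^3)^j$ index sets, so
$$\mathbb P(\text{exactly }j\text{ far particles})\le\Big(en^3(2/a)^de^{-a^2/(4d\lambda)}\Big)^j\le n^{-4j}.$$
The expected far fraction is therefore at most $n^{-3}+2n^{-4}$. A union bound gives $\mathbb P_{Y^0}(E)\le2n^{-2}$.

*Step 3: the outlier attracts particles under $Y^1$.* Suppose at most $\lfloor\ell/2\rfloor$ particles are far. Translate the first $\lceil\ell/2\rceil$ near particles by $y^*$. They become far and stay in $\Omega$. Let $\mu,\mu'$ be the empirical measures before and after. The moved mass $t$ is at least $1/(2n)$, and the far mass of $\mu'$ is at most $1/n$. Also, $m_2(\mu')-m_2(\mu)\le t(1/4+a)$.

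Fix $\theta$ and put $u=\langle\theta,y^*\rangle$. Replacing $\theta$ by $-\theta$ leaves the inner integral in (5) unchanged, so assume $u\ge0$. The quantile function of $\nu_{Y^1}^\theta$ is then $u\mathbf 1_{(1-1/n,1)}$. Write
$$\operatorname{Top}(\mu)=\int_{1-1/n}^1Q_{\mu^\theta}=\max\Big\{\int\langle\theta,x\rangle\,\mathrm dm:\ 0\le m\le\mu,\ m(\Omega)=\tfrac1n\Big\}.$$
With $I=\int(\langle\theta,x\rangle-a)_+\,\mathrm d\mu$, we have $\operatorname{Top}(\mu)\le I+a/n$. For $\mu'$, let $m$ consist of the original mass with $\langle\theta,x\rangle>a$, the moved mass, and enough near mass to total $1/n$. This gives $\operatorname{Top}(\mu')\ge I+tu-a/n$.

Now apply (6) three times, with $1/n$ in place of $t$, once for each of $\nu_{Y^1}^\theta$, $\mu^\theta$ and $\mu'^\theta$. Since $u\le1/2$,
$$\int_0^1g_\theta\,Q_{\nu_{Y^1}^\theta*\xi}\ge u\big(\operatorname{Top}(\mu')-\operatorname{Top}(\mu)\big)-\frac{123c_1}n\ge tu^2-\frac{a+123c_1}n.$$
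The average of $u^2$ over $\theta$ is $1/(4d)$. By (5),
$$\mathcal F(\mu',\nu_{Y^1})-\mathcal F(\mu,\nu_{Y^1})\le-\frac t{8d}+\frac{3a/2+123c_1}n\le-\frac1{32dn}.$$
The translation thus multiplies the Gibbs density by at least $e^{\ell/(32d\lambda)}$. It preserves volume piecewise. It is at most $2^\ell$-to-one, because the moved indices form a subset of the at most $\ell$ far indices of the image. Hence
$$\mathbb P(\text{at most }\ell/2\text{ far particles})\le\big(2e^{-1/(32d\lambda)}\big)^\ell=o(1),$$
uniformly in $\ell$. Otherwise the far fraction exceeds $1/(2n)$. Therefore $\mathbb P_{Y^1}(E)\ge(1-o(1))(1-e^{-1/2})\ge1/3$. ∎

**Lemma 5.** *If $\lambda\le D^{-32}$ and $n$ is large, then (4) holds for $\mathcal M_\ell$.*

*Proof.* Let $E$ be the event that some released particle has norm above $n^{-2}$. By Lemma 2, $\mathbb E\mathcal F\le\sqrt\lambda\le D^{-16}$ for both datasets.

Under $Y^0$,
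$$\frac{m_2(\mu_X)}d=\int\big(\|Q_{\mu_X^\theta*\xi}\|_2^2-\|Q_\xi\|_2^2\big)\mathrm d\theta\le(1+2\sigma)\sqrt{2\mathcal F}.$$
So $\mathbb E|X_1|^2\le5dn^{-8}$, and Markov's inequality gives $\mathbb P_{Y^0}(E)\le5dn^{-3}$.

Under $Y^1$, we have $2\mathcal F\ge\frac1d\big|\int x\,\mathrm d\mu_X-y^*/n\big|^2$. With probability $1-o(1)$, therefore, $\int|x|\,\mathrm d\mu_X\ge1/(2n)-n^{-2}$. In that case a fraction at least $1/(2n)-2n^{-2}$ of the particles has norm above $n^{-2}$. Hence $\mathbb P_{Y^1}(E)\ge1-e^{-1/2}-o(1)\ge1/3$. ∎

### A.3 Two Regimes That Are Not Accurate

**Lemma 6.** *For every $\sigma$, $\operatorname{err}(\mathcal M_\ell)\ge c\min(\lambda,1)$. For $\sigma=0$, $\operatorname{err}(\mathcal M_\ell)\ge c\min(\sqrt\lambda,1)$.*

*Proof.* On $Y^0$, the expected error equals $\mathbb E|X_1|\int|\theta_1|\,\mathrm d\theta$. By (3), the log-density of $X_1$ given the other particles is $(2/\lambda)$-Lipschitz. On the centered ball of radius $s=\min(\lambda,1)$, this density varies by a factor at most $e^4$. Hence $\mathbb P(|X_1|\le e^{-4}s/2)\le1/2$.

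For $\sigma=0$, the density is proportional to $e^{-|x|^2/(2d\lambda)}$, and the same argument applies with $s=\min(\sqrt\lambda,1)$. ∎

Assume now that $\sigma\ge c_1/\sqrt{\log n}$. We use a moment-matching construction of the kind found in Kong & Valiant (2017) and Wu & Yang (2020). Set
$$k=\lceil250\log n\rceil,\qquad r=\frac{c_1}6,\qquad R=\frac{\sigma\sqrt{\log n}}{2r}.$$
Then $R\ge\max(3,\sigma)$, and so
$$R^k\ge D^{125},\qquad e^{R^2r^2/\sigma^2}=n^{1/4}.\tag{7}$$

For $1\le i\le k$, let $z_i=\cos(2i\pi/k)$ and $\tilde z_i=\cos((2i+1)\pi/k)$. Summing over roots of unity shows that the two lists have equal power sums of every degree below $k$. The function $(1-z^2)\cos(k\arccos z)$ is $(k+2)$-Lipschitz on $[-1,1]$, and its averages over the two lists are $1/2$ and $-1/2$. Their $\mathcal W_1$ distance is therefore at least $1/(k+2)$.

Let $Y^+$ consist of $\lfloor n/(2k)\rfloor$ copies of the block $(rz_i)_{i\le k}$, placed on the first axis and padded with zeros. Define $Y^-$ in the same way from $\tilde z$. Then $\mathcal{SW}_1(\nu_{Y^+},\nu_{Y^-})\ge c/\log n$. Coupling the outputs and applying the triangle inequality shows that any procedure satisfies
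$$\mathrm{TV}(\text{output on }Y^+,\ \text{output on }Y^-)\le\tfrac12\quad\Longrightarrow\quad\text{worst-case error}\ge\frac c{4\log n}.\tag{8}$$

**Lemma 7.** *If $\sigma\ge c_1/\sqrt{\log n}$, $\lambda\ge D^{-32}$ and $n$ is large, then $\mathrm{TV}(\mathcal M_\ell(Y^+),\mathcal M_\ell(Y^-))\le1/2$.*

*Proof.* Fix $\theta$, and let $\Lambda^\pm$ be the density of $\nu_{Y^\pm}^\theta*\xi$ relative to $\xi$. The relative densities of $\mathcal N(s,\sigma^2)$ and $\mathcal N(t,\sigma^2)$ have inner product $e^{st/\sigma^2}$ in $L^2(\xi)$. Expanding this exponential and using the matching moments gives
$$\|\Lambda^+-\Lambda^-\|_{L^2(\xi)}^2\le4\sum_{j\ge k}\frac{r^{2j}}{j!\,\sigma^{2j}}\le4R^{-2k}n^{1/4}.$$
The smoothed $\mathcal W_1$ distance is at most $\int|z|\,|\Lambda^+-\Lambda^-|\,\mathrm d\xi\le2\sigma n^{1/8}R^{-k}$. By (3) and (7),
$$\eta:=\sup_\mu|\mathcal F(\mu,\nu_{Y^+})-\mathcal F(\mu,\nu_{Y^-})|\le D^{-120}.$$

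If $M\le D^{72}$, the two Gibbs log-densities differ by at most $2M\eta/\lambda\le2D^{-16}$, which suffices.

For $\ell=\infty$, the first part of Lemma 3 gives $\mathrm{TV}(\mu^*_{Y^+},\mu^*_{Y^-})\le\sqrt{\eta/\lambda}\le D^{-44}$. The two outputs are then within $D^{-43}$ of each other.

If $D^{72}<M<\infty$, the second part of Lemma 3 puts each output within $2/D$ of its mean-field counterpart. ∎

*Proof of Theorem 1.* If $\lambda>c_2/\log n$, Lemma 6 gives both claims. Otherwise, privacy and Lemma 4 force $\sigma>c_1/\sqrt{\log n}$, which excludes $\sigma=0$. Lemma 5 forces $\lambda>D^{-32}$. Lemma 7 and (8) conclude the proof. ∎

## B Proof of Theorem 2

Choose $u_0>0$ with $\mathbb P(|\langle\theta,y^*\rangle|\ge2u_0)\ge0.9$, and take $c_1\le u_0/2$.

*Step 1: $\sigma$ is large.* Let $E$ be the event that the first column has an entry of modulus at least $2u_0$. Then $\mathbb P_{Y^1}(E)\ge0.45$ and $\mathbb P_{Y^0}(E)\le2ne^{-2u_0^2/\sigma^2}$, read as $0$ when $\sigma=0$. Since (4) cannot hold, $\sigma>c_1/\sqrt{\log n}$.

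*Step 2: $N$ is small.* Multiply the sum of column $j$ by the sign of $\langle\theta_j,y^*\rangle$, and add over $j$. Under $Y^0$ the result has law $\mathcal N(0,Nn\sigma^2)$. Under $Y^1$ it is shifted by $\sum_j|\langle\theta_j,y^*\rangle|$.

By Markov's inequality, with probability at least $0.8$, half or more of these terms are at least $2u_0$. The statistic therefore reaches $u_0N$ with probability at least $0.4$ under $Y^1$. Under $Y^0$ this probability is at most $e^{-u_0^2N/(2n\sigma^2)}$. Since (4) cannot hold, $N<n^2\sigma^2\le D^2$.

*Step 3: the datasets $Y^\pm$ are indistinguishable.* We use the moment-tensor expansion of Bandeira et al. (2020); see also Han & Niles-Weed (2024). Fix $\theta$ and let $m=k+\lceil n/2\rceil$. Let $v\in\mathbb R^m$ contain one projected block of $Y^+$, followed by $\lceil n/2\rceil$ of the padding zeros. Define $\tilde v$ likewise from $Y^-$.

For a uniform permutation $\pi$, let $\Lambda_v$ be the density of $\pi v+\sigma Z$ relative to $\mathcal N(0,\sigma^2I_m)$. Put $V_j(v)=\mathbb E(\pi v)^{\otimes j}$. In the Gaussian $L^2$ space,
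$$\langle\Lambda_v,\Lambda_{v'}\rangle=\mathbb E\,e^{\langle\pi v,v'\rangle/\sigma^2}=\sum_{j\ge0}\frac{\langle V_j(v),V_j(v')\rangle}{j!\,\sigma^{2j}}.$$
The entries of $V_j(v)$ are symmetric polynomials of degree $j$ in $v$, so they are determined by its first $j$ power sums. Thus $V_j(v)=V_j(\tilde v)$ for $j<k$, and
$$\|\Lambda_v-\Lambda_{\tilde v}\|^2\le2R^{-2k}\big(\|\Lambda_{Rv}\|^2+\|\Lambda_{R\tilde v}\|^2\big).$$
Let $O$ be the number of block positions that $\pi$ maps to block positions. Then $\langle\pi v,v\rangle\le r^2O$ and $\mathbb E\binom Oj\le\binom kj(k/m)^j$. By (7),
$$\|\Lambda_{Rv}\|^2\le\mathbb E\,n^{O/4}\le(1+n^{1/4}k/m)^k\le2,$$
and the same holds for $\tilde v$.

A sorted column is a function of this permuted noisy vector and the remaining, independent entries. Replacing one block thus changes its law by at most $2R^{-k}$ in total variation. Summing over blocks and columns,
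$$\mathrm{TV}(\mathcal T(Y^+),\mathcal T(Y^-))\le2nNR^{-k}\le2D^{-122}.$$
Now apply (8). ∎

## C Proof of Theorem 3

**First variation.** In (2), $|T(z)-z|\le2$, so $\psi_\theta$ is Lipschitz. The quantile coupling is supported on the subdifferential of the convex function $z\mapsto\int_0^zT$. Hence $\psi_\theta$ is a Kantorovich potential, even when $\xi$ has an atom, and duality gives
$$\mathcal F(\mu',\nu)\ge\mathcal F(\mu,\nu)+\int\Psi_{\mu,\nu}\,\mathrm d(\mu'-\mu).\tag{9}$$
Since $\beta$ has full support, $Q_\beta$ is continuous. Along $\mu_t=(1-t)\mu+t\mu'$, the subgradient $\int\Psi_{\mu_t,\nu}\,\mathrm d(\mu'-\mu)$ is continuous by dominated convergence. It is therefore the derivative of $\mathcal F(\mu_t,\nu)$.

It follows that $\mu^*=\mu_Y^*$ also minimizes $\int\Psi^*\mathrm d\mu+\lambda\mathcal H(\mu)$, where $\Psi^*=\Psi_{\mu^*,\nu_Y}$. Its density is thus proportional to $e^{-\Psi^*/\lambda}$.

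Let $\Psi,\tilde\Psi$ correspond to the two pairs in Lemma 1. For any $\mu_1,\mu_2\in\mathcal P(\Omega)$ with smoothed projected CDFs $A_1,A_2$, integration by parts gives
$$\int(\Psi-\tilde\Psi)\,\mathrm d(\mu_1-\mu_2)=\iint\Delta\,(A_1-A_2)\,\mathrm dz\,\mathrm d\theta.\tag{10}$$
Since $|A_1-A_2|\le w$, taking Dirac masses bounds the oscillation on $\Omega$:
$$\operatorname{osc}(\Psi-\tilde\Psi)\le\iint w|\Delta|.\tag{11}$$

**Part (a).** The argument follows the stability method of Bousquet & Elisseeff (2002), with Lemma 1 supplying the curvature. Let $\mu^*,\tilde\mu^*$ be the minimizers for adjacent datasets. Put
$$f=\log\frac{\mathrm d\mu^*}{\mathrm d\tilde\mu^*},\qquad J=\int f\,\mathrm d(\mu^*-\tilde\mu^*)\ge0,\qquad S^2=\iint b\Delta^2.$$
Up to an additive constant, $\lambda f=\tilde\Psi-\Psi$. By (10), Lemma 1 and Cauchy–Schwarz,
$$\lambda J\le-S^2+S\sqrt\kappa/n.$$
Hence $S\le\sqrt\kappa/n$ and $J\le\tau/(4n)$. By (11), $\operatorname{osc}f\le S\sqrt\kappa/\lambda\le\tau$. Since $\inf f\le0\le\sup f$, we get $|f|\le\tau$.

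The hypothesis implies $\tau\le\varepsilon/2$. Under $\mu^*$, we have $\mathbb Ef\le J$ and $J=\mathbb E[f(1-e^{-f})]\ge\frac12\mathbb Ef^2$. For $1\le s\le1/\tau$, therefore,
$$\mathbb Ee^{sf}\le1+s\,\mathbb Ef+s^2\,\mathbb Ef^2\le e^{3s^2J}\le e^{s^2\tau/n}.$$
Markov's inequality with $s=\varepsilon/(2\tau)$ gives
$$\mathbb P\Big(\sum_{i\le n}f(X_i)>\varepsilon\Big)\le e^{-\varepsilon^2/(4\tau)}\le\delta.$$

**Part (b).** Let $P=P_n^Y$ and $\Pi=(\mu^*)^{\otimes n}$. As in Nitanda (2024), write $\mathrm dP/\mathrm d\Pi\propto e^{-n\Gamma/\lambda}$, where
$$\Gamma(X)=\mathcal F(\mu_X,\nu_Y)-\mathcal F(\mu^*,\nu_Y)-\int\Psi^*\,\mathrm d(\mu_X-\mu^*).$$
Let $A_X,A^*$ be the smoothed projected CDFs of $\mu_X,\mu^*$. With equal datasets, Lemma 1 gives $|\Delta|\le|A_X-A^*|/b$. By (9) and (10),
$$0\le\Gamma\le\int(\Psi_{\mu_X,\nu_Y}-\Psi^*)\,\mathrm d(\mu_X-\mu^*)\le\iint\frac{(A_X-A^*)^2}b.$$
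Under $\Pi$, $A_X(z)$ has mean $A^*(z)$ and variance at most $w(z)^2/(4n)$. Thus $\mathbb E_\Pi\Gamma\le\kappa/(4n)$. Jensen's inequality, applied to the normalizing constant, gives $\mathrm dP/\mathrm d\Pi\le e^{n\tau/4}$.

For an adjacent dataset $\tilde Y$, let
$$L(X)=\frac n\lambda\big[\mathcal F(\mu_X,\nu_{\tilde Y})-\mathcal F(\mu_X,\nu_Y)\big].$$
When $\mu=\tilde\mu$, Lemma 1 gives $|\Delta|\le w/(nb)$, so the oscillation in (11) is at most $\kappa/n$. Integrating the first variation along a segment shows that changing one particle changes $L$ by at most $\tau$. McDiarmid's bounded differences inequality then gives $\mathbb E_\Pi e^{s(L-\mathbb E_\Pi L)}\le e^{ns^2\tau^2/8}$ for all real $s$.

The log-likelihood ratio is $L+\log\mathbb E_Pe^{-L}$. For $s\ge1$, Markov's and Jensen's inequalities bound the probability that it exceeds $\varepsilon$ by
$$e^{-s\varepsilon}\,\mathbb E_Pe^{sL}\,\mathbb E_Pe^{-sL}\le\exp\Big(-s\varepsilon+\frac{n\tau}2+\frac{ns^2\tau^2}4\Big).$$
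The hypothesis ensures that $s=2\varepsilon/(n\tau^2)\ge1$. With this choice, the bound is $\exp\big(n\tau/2-\varepsilon^2/(n\tau^2)\big)\le\delta$. ∎

## D Proof of Theorem 4

Let $h$ be the difference of the CDFs of two probability measures on $[-1,1]$. Their $\mathcal W_1$ distance is $\|h\|_1$ before smoothing and $\|h*\xi\|_1$ after. As in Lemma 3, drawing $n$ independent samples adds at most $n^{-1/2}$ to the expected error.

**Part (a).** For $n$ large, $\kappa\le n^{1/20}$ and $\tau\le n^{-7/10}$. Both conditions of Theorem 3 then hold with $\varepsilon=n^{-1/20}$ and $\log(1/\delta)=n^{1/4}$.

Let $\chi_K$ be the probability density proportional to $(\sin(Kz/4)/z)^4$. Its Fourier transform is supported in $[-K,K]$, and its first absolute moment is $O(1/K)$. By Fourier inversion,
$$\|h\|_1\le\|h-h*\chi_K\|_1+2\|h*\chi_K\|_\infty\le\frac CK+Ke^{\sigma^2K^2/2}\,\|h*\xi\|_1.$$
Take $K=(\log n)/100$ and average over directions:
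$$\mathcal{SW}_1(\mu,\nu_Y)\le\frac{C'}{\log n}+n^{0.036}\log n\,\sqrt{2\mathcal F(\mu,\nu_Y)}.$$
Apply this with $\mu=\mu_Y^*$, and with $\mu=\mu_X$ for $X\sim P_n^Y$. By Lemma 2, the square root has expectation $O(n^{-1/8}\sqrt{\log n})$ in both cases, so the first term dominates.

**Part (b).** Here $\kappa\le3(96+468)e<5000$, and Theorem 3(a) gives privacy. The atom of $\xi$ gives
$$\|h*\xi\|_1\ge\tfrac23\|h\|_1-\tfrac13\|h*\varphi_\sigma\|_1\ge\tfrac13\|h\|_1,$$
so $\mathcal{SW}_1\le3\sqrt{2\mathcal F}$. If $\lambda\le1$, Lemma 2 yields
$$\operatorname{err}(\mathcal M_\infty)\le3\sqrt{4\lambda+d\lambda\log(1/\lambda)}+n^{-1/2}.$$
This proves the claim, since $\lambda\ge1/n$. If $\lambda>1$, the trivial bound $\operatorname{err}\le2$ suffices.

**Part (c).** Place $\lfloor n/2\rfloor$ records at $(-1,0,\dots,0)$ and the rest at $(1,0,\dots,0)$. For $|z|<|\theta_1|$, the projected data CDF takes a value $q_0\in[1/3,2/3]$. Given the chosen distribution, the sample CDF at $z$ is $\mathrm{Bin}(n,q)/n$ for some $q$.

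If $|q-q_0|\ge1/6$, its expected distance from $q_0$ is at least $1/6$. Otherwise $q\in[1/6,5/6]$, so every atom of the binomial has mass $O(n^{-1/2})$, and the expected distance is $\Omega(n^{-1/2})$. Integrating over $z$ and $\theta$ completes the proof. ∎
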